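\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1in]{geometry}

\allowdisplaybreaks

\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}

\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill $\Box$\bigskip}

\begin{document}

\title{\textsc{Conditional Dominance When Awareness Is Unknown}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterated conditional dominance solves a dynamic game with unawareness once the entire hierarchy of awareness is specified. We ask what can be predicted from a finite game and a list of its possible partial views alone. Hierarchies may be infinite, and players may be unaware of opponents' types as well as of actions. For both strong and prudent rationalizability, one finite, possibly cyclic, awareness structure yields every outcome that arises under any hierarchy, and this structure can be computed. However, no primitive recursive algorithm finds these outcomes, even with two players and a single action of which they may be unaware. An outcome can survive Ackermann-many rounds of reasoning and yet be impossible under every hierarchy. In the same class of games, it is undecidable whether a given set of outcomes is the exact prediction of some hierarchy. The lower bounds use imperfectly observed actions and payoff ties.

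\bigskip

\noindent \textbf{JEL-Classifications: } C72, D83.
\end{abstract}

\newpage

\section{Introduction}

Forward induction is a central tool for solving dynamic games with unawareness. Heifetz, Meier, and Schipper (2013) extended strong rationalizability (Pearce, 1984, Battigalli, 1997) to such games, and later added a cautious version called prudent rationalizability (Heifetz, Meier, and Schipper, 2021). Building on Shimoji and Watson (1998), Schipper (2026) characterizes the two concepts by iterated conditional strict and weak dominance in a family of normal forms. The input to these procedures is demanding. It says what each player is aware of, which states of awareness she can imagine for her opponents, which states they can imagine for her, and so on. An analyst may well know the game and the actions that are easily overlooked. She will hardly ever know the hierarchy. Which outcomes can she rule out nonetheless? Equivalently, which observed plays can be explained by unawareness together with forward induction?

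Two precedents suggest a simple answer. For static games with unawareness, Perea (2022) gives an elimination procedure that needs only the list of possible views. For dynamic games with incomplete information, Battigalli and Catonini (2026) prove that strong rationalizability in the game with payoff uncertainty delivers the paths predicted across all hierarchies of initial beliefs about types. In either case the analyst solves one small model in which everything is considered possible. One would expect the same for dynamic games with unawareness. An example in the next section shows that the obvious small model misses outcomes. This leaves open whether any model can take its place.

Our first result is that one can. For every finite game with perfect recall and every list of views, there is a finite awareness structure whose outcomes are exactly those arising in some structure, finite or infinite. An algorithm constructs it from the game and the views. The result covers any number of players, awareness that grows during play, and both solution concepts. Thus iterated conditional dominance in one finite family of normal forms yields all predictions that are robust to the hierarchy.

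Our second result is that this structure may have to be enormous. Suppose that there are two players and just one action that can be overlooked. Even then, no primitive recursive function of the size of the game bounds the number of types needed, the number of rounds needed to exclude an outcome, or the running time of any algorithm for the problem. This is an unconditional lower bound, and it exceeds every tower of exponentials. It also bears on the old question of whether unawareness can be replaced by beliefs that assign probability zero. No primitive recursive translation turns the game and its views into a finite standard game whose strongly rationalizable outcomes reproduce the robust prediction.

Our third result concerns finer questions. For static games with incomplete information, Gossner and Veiel (2026) show that the possible sequences of eliminations are generated by a finite automaton, so that one can list all sets that are the solution for some type. In dynamic games with one overlooked action, no algorithm produces that list, although the union of its members is computable. The union itself becomes uncomputable if we admit only finite structures in which every cycle of types consists of mutual links. This is the restriction that comes with insisting on finitely many nested trees.

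All three results have the same source. An unaware player can observe a rational move that she is unable to rationalize. She then acts on the explanation that survived longest in her reasoning. Actual play therefore reveals which of two strategies was eliminated \emph{later}, and a hierarchy of such players can do arithmetic with the round numbers.

Several ingredients are borrowed. Piermont and Zuazo-Garin (2021) observe, for persistent disagreement about payoff states, that a player can exploit an opponent's failure to rationalize her move. We summarize a type by its sequence of eliminations, as Gossner and Veiel (2026) do. Their finiteness arguments use monotonicity of best replies, which fails here. We combine compactness with the lemma of Dickson (1913) and with filtration from modal logic (Blackburn, de Rijke, and Venema, 2001). Kuusisto and Reiter (2017) encode data in the timing of signals to prove undecidability for distributed automata. Computing the Ackermann function by a device that can attain but never exceed the correct value is a technique from Petri nets (Mayr and Meyer, 1981, Schnoebelen, 2010).

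Section~\ref{example} presents the example and Section~\ref{model} the model. Sections~\ref{finite}, \ref{large}, and~\ref{undec} state the three results. Appendix~\ref{embedding} relates our structures to forests of game trees, and Appendix~\ref{proofs} proves the theorems.

\section{Introductory Example\label{example}}

Rowena chooses $n$, $l$, or $r$. Without observing her choice, Colin chooses $e$, $o$, or $f$. If he chose $f$ and she did not choose $n$, then he learns this fact and guesses $L$ or $R$. The payoffs are
\[
\begin{array}{c|cccc}
 & e & o & fL & fR \\ \hline
n & 1,0 & 1,1 & 1,2 & 1,2 \\
l & 2,0 & 0,1 & 0,3 & 0,2 \\
r & 0,0 & 0,1 & 2,2 & 2,3
\end{array}
\]
The analyst knows that players may be unaware of $f$ and that they are aware of every other action.

Let $R_0$ and $C_0$ be the unaware types. They eliminate $r$ and $e$ in the first round and $l$ in the second. The obvious model adds one aware type for each player and lets it conceive of both types of the opponent. Again, $e$ goes in the first round and $l$ in the second. The aware Colin plays $f$, so $r$ survives for the aware Rowena. When asked to guess, Colin therefore infers $r$, and $fL$ is eliminated in the third round. The analyst concludes that Colin never guesses $L$.

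She is mistaken. Let $C_1$ be aware of $f$ and conceive only of $R_0$. He regards $f$ as his own invention, and it does not occur to him that Rowena could know about it. No rational Rowena whom he can imagine plays $l$ or $r$. If he is asked to guess anyway, his best explanation is $l$, because $l$ survived one round longer than $r$. His only surviving strategy is $fL$. Now let $R_2$ be aware and conceive only of $C_1$. She plays $r$. The unique outcome for the types $(R_2,C_1)$ is $(r,f,L)$, under either solution concept.

Suppose instead that Colin conceived of the actual Rowena but initially gave her probability zero. Upon being asked to guess, he would revise that belief and guess $R$. So the outcome relies on his failure to conceive of her type. It also relies on the order in which two strategies are eliminated for $R_0$, a type who is not playing and who uses neither of them.

\section{Awareness Structures\label{model}}

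Let $G$ be a finite game in extensive form with perfect recall, at least two players, payoffs in $\mathbb{Q}$, and no chance moves. Write $Z$ for its terminal nodes, or outcomes, and $A_h$ for the actions at an information set $h$. A \emph{view} $V$ is a subtree obtained by choosing nonempty sets $A_h^V \subseteq A_h$ and keeping the nodes whose paths use only these actions. Let $H_i^V$ consist of the information sets of player $i$ that meet $V$, and let $S_i^V = \prod_{h \in H_i^V} A_h^V$. A strategy, or a profile of opponents' strategies, \emph{allows} $h$ if it can be completed to a profile that reaches $h$.

The analyst knows $G$ and a set $\mathcal{V}$ of views with $G \in \mathcal{V}$. She does not know the following object.

\begin{defin}[Awareness structure] A structure consists of disjoint sets $\Theta_i^V$ of \emph{$V$-types}, one for each player $i$ and each $V \in \mathcal{V}$. These sets may be empty or infinite. At every $h \in H_i^V$, a type $t \in \Theta_i^V$ has a view $v_t(h) \in \mathcal{V}$ and a nonempty set $P_t(h) \subseteq \prod_{j \neq i} \Theta_j^{v_t(h)}$ of profiles that it conceives of. Its strategies are $S^0(t) = \prod_{h \in H_i^V} A_h^{v_t(h)}$. We require:
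\begin{itemize}
\item[A1] $h$ meets $v_t(h)$, and $v_t(h) \subseteq V$.
\item[A2] If $h$ precedes $h'$ in $H_i^V$, then $v_t(h) \subseteq v_t(h')$. If, in addition, $h'$ meets $v_t(h)$, then $v_t(h') = v_t(h)$ and $P_t(h') = P_t(h)$.
\item[A3] Every $h' \in H_i^{v_t(h)}$ is allowed by a member of $\prod_{j \neq i} S^0(t_j)$ for some $t_{-i} \in P_t(h)$.
\end{itemize}
\end{defin}

A $V$-type describes a player as she is imagined by somebody with view $V$. The actual players are $G$-types. By A1, nobody attributes to others an awareness that she lacks herself. By A2, views only grow, and a player changes her conception when something unforeseen happens. By A3, the opponents she conceives of are able to bring about each of her information sets. There is no requirement that she conceive of their actual types.

Write $t \to t'$ if $t'$ occurs in some $P_t(h)$. Cycles of arrows are permitted. They are a finite notation for an infinite hierarchy: the copies $(t,m)$, $m \in \mathbb{N}$, with arrows $(t,m) \to (t',m+1)$ form an acyclic structure with the same behavior.

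\subsection{Strong and Prudent Rationalizability}

Let $s \in S^0(t)$ allow $h$, and take a belief on the opponents' profiles in $v_t(h)$ that allow $h$. By A2, the continuation of $s$ stays within $v_t(h)$. We call $s$ \emph{rational at $h$} for this belief if no change of actions within $v_t(h)$, at $h$ and its successors, raises the expected payoff.

\begin{defin}[Rationalizability]\label{rat} For $k \geq 0$, let
\[
O^k(t,h) = \bigcup_{t_{-i} \in P_t(h)} \ \prod_{j \neq i} S^k(t_j).
\]
A strategy $s \in S^k(t)$ belongs to $S^{k+1}(t)$ if the following holds at every $h$ that $s$ allows. If the set of profiles in $O^k(t,h)$ that allow $h$ is nonempty, then $s$ is rational at $h$ for a belief whose support is contained in this set (\textbf{strong} version) or equal to this set (\textbf{prudent} version). Let $S^\infty(t) = \bigcap_k S^k(t)$.
\end{defin}

\emph{Every result below holds for each of the two versions.} For a profile $t$ of $G$-types, let $Z(t)$ be the set of outcomes reached by $\prod_i S^\infty(t_i)$. The \emph{outcomes of a structure} are the union of its sets $Z(t)$. These are the usual solution concepts, in the following sense.

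\begin{prop}\label{hms} Consider a finite structure with $G$-types for all players. There is a finite dynamic game with unawareness, satisfying properties I0--I6 of Heifetz, Meier, and Schipper (2013), in whose objective tree nature selects a profile $t$ of $G$-types and then $G$ is played. Its strongly (resp., prudent) rationalizable outcomes after $t$ are $Z(t)$.
\end{prop}

By Schipper (2026, Theorems 1 and 2), they are therefore also the outcomes of iterated conditional strict (resp., weak) dominance in the associated generalized normal form. The proofs of our theorems use only Definition~\ref{rat}.

In Proposition~\ref{hms}, different trees contain different moves of nature. One may wish to demand that the tree of $t'$ be a subtree of the tree of $t$ whenever $t \to t'$. Take two players whose types have one tree each. Along a cycle, all trees must then coincide. Since a player does not exclude the true node of her own tree (property I1), every arrow on the cycle has its reverse. Accordingly, we call a structure \emph{reciprocal} if it is finite and $t' \to t$ holds whenever $t \to t'$ lies on a directed cycle. The structures built for our lower bounds are reciprocal, and they do admit nested trees (see Appendix~\ref{embedding}).

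\section{One Finite Structure for All Hierarchies\label{finite}}

\begin{defin}[Robust prediction] The set $Z^*$ is the union of $Z(t)$ over all structures for $(G,\mathcal{V})$ and all profiles $t$ of $G$-types. The set $Z^k$ is defined in the same way with $S^k$ in place of $S^\infty$.
\end{defin}

The outcomes outside $Z^*$ are those that the analyst can rule out. Let $\Nb = \{0,1,2,\dots,\infty\}$. The \emph{date} $d_t(s) \in \Nb$ of a strategy $s \in S_i^V$ for a $V$-type $t$ is defined by
\[
s \in S^k(t) \iff k < d_t(s).
\]

\noindent \textbf{Example (Continued) } For $R_0$, the dates of $l$ and $r$ are $2$ and $1$. For $C_1$, the date of $fL$ is $\infty$. For a Colin who conceives of both $R_0$ and $R_2$, it is $3$. Conceiving of more types can thus remove strategies. This is why the model in which everything is conceivable does not give an upper bound. \hfill $\Box$

\begin{theo}\label{T1} For every finite game $G$ and set of views $\mathcal{V}$ as in Section~\ref{model}:
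\begin{itemize}
\item[(i)] Every type in every structure has the same views and dates as some type in a finite structure.
\item[(ii)] $Z^* = \bigcap_k Z^k$, and $Z^*$ is the set of outcomes of a single finite structure.
\item[(iii)] There is an algorithm that computes such a structure, and hence $Z^*$, from $(G,\mathcal{V})$.
\end{itemize}
\end{theo}

The idea is as follows. All that matters to a type is the latest date of each opponents' profile among the types it conceives of. We may exchange those types as long as these dates are preserved. A finite date can be supplied by a finite approximation. An infinite date can be supplied by a type that keeps the strategy in question forever and whose other dates are minimal. By Dickson's lemma, finitely many such minimal types suffice, and they can be made to conceive of each other.

\section{Depth of Reasoning and Size of the Structure\label{large}}

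A \emph{game with one hidden action} is a two-player game $G$ with $\mathcal{V} = \{G_0, G\}$, where $G_0$ deletes a single action at a single information set. Let $\Ack_1(m) = 2m$, and let $\Ack_{j+1}(m)$ be the result of applying $\Ack_j$ to $1$ a total of $m$ times. The Ackermann function $\Ack(n) = \Ack_n(n)$ eventually exceeds every primitive recursive function.

\begin{theo}\label{T2} \
\begin{itemize}
\item[(i)] For every $n \geq 1$ there is a game with one hidden action, of size polynomial in $n$ and with payoffs in $\{0,\dots,8\}$, in which $Z^{\Ack(n)} \neq Z^*$.
\item[(ii)] No primitive recursive algorithm decides, for a game with one hidden action and an outcome $z$, whether $z \in Z^*$. This remains true if the union defining $Z^*$ is restricted to any class of structures that contains the reciprocal ones.
\end{itemize}
\end{theo}

In the games that we construct, Rowena moves once and Colin at most twice. As in the example, Colin's second move compares two dates. Such a comparison verifies that the input of one calculation does not exceed the output of another. This permits composition of functions, and repeated composition gives the Ackermann function.

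\begin{cor}\label{C1} For games with one hidden action:
\begin{itemize}
\item[(i)] No primitive recursive function of the size of the game bounds the number of types needed in Theorem~\ref{T1}(ii).
\item[(ii)] No primitive recursive map assigns to each such game a finite standard game, possibly with payoff uncertainty, and a labeling of its terminal nodes by elements of $Z$, such that the labels of the strongly rationalizable outcomes form $Z^*$.
\end{itemize}
\end{cor}

\pf A given finite structure or standard game is solved by a primitive recursively bounded number of linear programs. Searching through all structures of the bounded size in (i), or solving the standard game in (ii), would contradict Theorem~\ref{T2}(ii). \hfill $\Box$

\section{Undecidability\label{undec}}

Theorem~\ref{T1} tells the analyst whether one observed outcome has an explanation. She may also ask whether some hierarchy permits certain outcomes while excluding the others, or whether an outcome has an explanation of the reciprocal kind.

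\begin{theo}\label{T3} For games with one hidden action, each of the following problems is undecidable.
\begin{itemize}
\item[(i)] Given $Z' \subseteq Z$, is $Z' = Z(t)$ for some profile $t$ in some structure?
\item[(ii)] Given $z \in Z$, is $z$ an outcome of some reciprocal structure?
\end{itemize}
\end{theo}

By Theorem~\ref{T1}(i), the first problem is unchanged if only finite structures are admitted. The second shows that one-way cycles are indispensable in Theorem~\ref{T1}. If reciprocal structures always sufficed, the algorithm of that theorem would decide problem (ii).

Theorems~\ref{T2} and~\ref{T3} are worst-case statements. Their proofs use imperfectly observed actions, payoff ties, and unawareness of types. We leave open whether they extend to generic payoffs or to observed actions, and we do not locate the exact complexity of $Z^*$.

\appendix

\section{From Structures to Forests of Trees\label{embedding}}

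\noindent \textbf{Proof of Proposition~\ref{hms}. } We use I0--I6 as listed in Schipper (2026, Appendix A) and treat nature as an indifferent player. For a type $t$ of player $i$, let $\rho(h)$ be the earliest information set, weakly preceding $h$, at which $t$ has the view $v_t(h)$. For each resulting pair $(t,\rho)$, form a tree $T_{t,\rho}$ in which nature chooses a member of $P_t(\rho)$ and then $v_t(\rho)$ is played. Add the objective tree. Different trees use different moves of nature, and all are subtrees of the tree obtained by merging their roots.

Let $[t,h]$ be the set of copies of nodes of $h$ in $T_{t,\rho(h)}$. Whenever nature has selected type $t'$ for a player, her information set at a copy of a node of $h$ is $[t',h]$. It remains to specify the information of $i$ in $T_{t,\rho}$. If $h$ strictly precedes $\rho$, it is $[t,h]$. Otherwise it is the set of all copies of nodes of $h$ in $T_{t,\rho}$. By A2, this is again $[t,h]$ if $h$ weakly follows $\rho$. Call the remaining information sets auxiliary. Tag each action with the information set of the player who takes it, and discard trees that cannot be reached from the objective tree through information sets.

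Properties I0, I1, I2, and I5 hold by construction. I3 holds because a successor of a set that does not strictly precede $\rho$ cannot strictly precede $\rho$. I4 follows from the inclusions in A1 and A2. For I6, perfect recall in $G$ gives all nodes of $h$ the same earlier own information sets and actions. On the path to any node whose information set is $[t,h]$, an earlier $h'$ is assigned $[t,h']$. The paths to the nodes of an auxiliary set likewise carry identical assignments.

Next, the requirement that belief systems obey conditioning can be ignored, as in Schipper (2026, Lemma 2). At each information set, choose a justifying belief from the last round in which some remaining profile allows that set. Such a round exists by A3. Going down each tree, replace this belief by the conditional of its predecessor's belief whenever the conditional is defined. The two sets then have the same last round, so the support requirement is preserved. So is rationality.

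A strategy of $i$ consists of an element of $S^0(t)$ for each of her types and of actions at auxiliary sets. The test at $[t,h]$ involves only the entry for $t$, nature's choice $t_{-i} \in P_t(h)$, and the opponents' entries for $t_{-i}$. By induction, it is the test in Definition~\ref{rat}, provided that the other entries and the auxiliary actions can always be chosen to pass $k$ rounds. To see that they can, let $\mu^m$ be uniform on the opponents' profiles remaining after $m$ rounds. By backward induction in each tree, maximize lexicographically the expected payoffs under $\mu^{k-1},\dots,\mu^0$, restricted to the profiles allowing the information set. For small $\varepsilon>0$, these actions pass round $m+1$ with the belief obtained by conditioning $\mu^{k-1} + \varepsilon \mu^{k-2} + \dots + \varepsilon^{k-1-m} \mu^m$. \eop

In the structures of Lemma~\ref{program}(b) below, views are constant during play, the hidden action ends the game, and the only cycle is a pair of $G_0$-types who conceive only of each other. Merge the trees of this pair into one standard game. Then add to each tree the moves of nature of all trees reachable from it, each followed by the view of the enlarged tree. The added decision nodes keep their information sets. Now every information set lies in a subtree of the tree of its node, and the solution is unchanged.

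\section{Proofs\label{proofs}}

\subsection*{Proof of Theorem~\ref{T1}}

The \emph{sort} of $t \in \Theta_i^V$ is $(i,V,v_t)$. There are finitely many sorts. The \emph{signature} of $t$ is its sort together with the vector $d_t$. Let $\Sigma$ be the set of signatures of all types in all structures. Give $\Nb$ the order topology and the sorts the discrete topology. Then $\Sigma$ lies in a compact metrizable space. Denote its closure by $\overline{\Sigma}$.

For a profile $w$ of opponents' types or signatures, put $d_w(s_{-i}) = \min_{j \neq i} d_{w_j}(s_j)$. Let $D_{t,h} = \sup_{w \in P_t(h)} d_w$, coordinate by coordinate. Then
\begin{equation}\label{level}
O^k(t,h) = \{ s_{-i} : D_{t,h}(s_{-i}) > k \}.
\end{equation}
Fix a sort. For any family of vectors $D = (D_h)_h$, we can run Definition~\ref{rat} with the sets given by (\ref{level}). Write $\Phi(D)$ for the resulting dates. The first $k$ rounds depend only on $\min\{D,k\}$, so $\Phi$ is continuous.

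A \emph{justification} of $\sigma \in \overline{\Sigma}$, of sort $(i,V,v)$, consists of a family $D$ and, for all $h \in H_i^V$ and $s_{-i} \in S_{-i}^{v(h)}$, a \emph{witness} $w(h,s_{-i})$. A witness is a profile of elements of $\overline{\Sigma}$ whose sorts are those of $v(h)$-types of the opponents. We require:
\begin{itemize}
\item[J1] $d_\sigma = \Phi(D)$, and each $h' \in H_i^{v(h)}$ is allowed by some $s_{-i}$ with $D_h(s_{-i}) > 0$.
\item[J2] $d_{w(h,s_{-i})} \leq D_h$, with equality in the coordinate $s_{-i}$.
\item[J3] If A2 requires equal sets $P$ at $h$ and $h'$, then $h$ and $h'$ have the same vector and the same witnesses.
\end{itemize}
Whenever we select or replace witnesses, we do so once for each group of information sets tied by J3.

\begin{lem}\label{glue} Let $\Theta$ be a structure and $\Xi \subseteq \overline{\Sigma}$. Suppose that every $\sigma \in \Xi$ has a justification in which each component of each witness belongs to $\Xi$ or is the signature of a type in $\Theta$. Then $\Theta$ can be extended by one new type for each $\sigma \in \Xi$ so that this type has signature $\sigma$.
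\end{lem}

\pf Give the new type the sort of $\sigma$. At $h$, let it conceive of the profiles of old and new types that correspond to the witnesses $w(h,\cdot)$. We show by induction on $k$ that $S^k$ of each new type equals $\{s : d_\sigma(s) > k\}$. For $k=0$ this is determined by the sort. Suppose that it holds up to $k$. By J2, the supremum of the witnesses' dates is $D_h$, so $O^0,\dots,O^k$ are the level sets of $D_h$. Now $d_\sigma = \Phi(D)$ gives the claim for $k+1$. Conditions A1--A3 follow from the sort and J1--J3. \eop

\begin{lem}\label{closed} Every $\sigma \in \overline{\Sigma}$ has a justification, and $\overline{\Sigma} = \Sigma$.
\end{lem}

\pf Take types $t_n$ of the same sort whose signatures converge to $\sigma$. For every $h$ and $s_{-i}$, choose $w_n(h,s_{-i}) \in P_{t_n}(h)$ whose date at $s_{-i}$ is at least $\min\{n, D_{t_n,h}(s_{-i})\}$. Pass to a subsequence along which all $D_{t_n,h}$ and the signatures of all these profiles converge. The limits satisfy J2 and J3. They satisfy J1 because $\Phi$ is continuous and the sets $O^0(t_n,h)$ are eventually constant. Finally, apply Lemma~\ref{glue} with $\Theta$ empty and $\Xi = \overline{\Sigma}$. \eop

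Call two types or signatures \emph{$k$-equivalent} if they have the same sort and the same vector $\min\{d,k+1\}$. For types, this means that $S^0,\dots,S^k$ agree. Counting sorts and truncated vectors gives a computable bound $n_k$ on the number of equivalence classes.

\begin{lem}\label{filter} Every type is $k$-equivalent to a type in a structure with at most $n_k$ types.
\end{lem}

\pf In the given structure, keep one representative of each class. In the sets $P$ of the representatives, replace each type by its representative. This preserves A1--A3. By induction on $m \leq k$, it also preserves the sets $S^m$ and $O^m$ of the representatives. \eop

\noindent \textbf{Part (i). } For each sort and each strategy $s$, consider the signatures in $\Sigma$ of that sort with $d(s) = \infty$, ordered coordinatewise. By Dickson's lemma, a subset of a finite power of $\Nb$ has finitely many minimal elements, and each of its elements lies above a minimal one.\footnote{The usual statement is for powers of $\mathbb{N}$. Apply it separately for each set of infinite coordinates.} Let $M$ be the finite set of all these minimal signatures, over all sorts and strategies.

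Fix $\sigma^* \in \Sigma$ and put $\Xi = M \cup \{\sigma^*\}$. For each $\sigma \in \Xi$, take a justification from Lemma~\ref{closed}. Modify each witness $w = w(h,s_{-i})$ as follows.

\begin{itemize}
\item Suppose that $D_h(s_{-i}) = \infty$. Then $d_{w_j}(s_j) = \infty$ for all $j \neq i$. Replace $w_j$ by an element of $M$ of the same sort that lies below $w_j$ and gives $s_j$ an infinite date. No date rises and the date at $s_{-i}$ stays infinite. Hence J2 is preserved.

\item Suppose that $D_h(s_{-i}) < \infty$. Let $k$ be the largest finite coordinate of $D_h$. By Lemmata~\ref{closed} and~\ref{filter}, we can replace each $w_j$ by a $k$-equivalent signature of a type in a finite structure. Wherever $D_h$ is finite, $d_w$ was at most $k$ and is therefore unchanged. Elsewhere J2 imposes no constraint.
\end{itemize}

Only finitely many finite structures are used in the second case. Apply Lemma~\ref{glue} to their disjoint union and to $\Xi$. This gives a finite structure with a type of signature $\sigma^*$.\medskip

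\noindent \textbf{Part (ii). } Clearly $Z^* \subseteq \bigcap_k Z^k$. Let $z \in \bigcap_k Z^k$. There are finitely many strategy profiles. Hence some profile $s$ reaches $z$ and is such that, for each $i$, the dates of $s_i$ among $G$-types have supremum $\infty$. Since $\Sigma$ is compact, some $G$-type gives $s_i$ the date $\infty$. By (i), it can be taken from a finite structure. The disjoint union of these structures, over all $i$ and $z$, is finite and has every $z \in \bigcap_k Z^k$ among its outcomes.\medskip

\noindent \textbf{Part (iii). } In a finite structure, each round is computed by linear programming, and the procedure ends as soon as a round eliminates nothing. By Lemma~\ref{filter}, the strategies that survive $k$ rounds for some $G$-type are found by inspecting all structures with at most $n_k$ types. As types from different structures can be combined by disjoint union, this determines $Z^k$. Now enumerate all finite structures. At stage $k$, compare $Z^k$ with the outcomes of the disjoint union of the first $k$ structures. The former set contains $Z^*$ and the latter is contained in $Z^*$. By (ii) they eventually coincide. At that stage, output the union. \hfill $\Box$

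\subsection*{Games That Compute with Dates}

We first build games whose dates obey given equations. We then turn these equations into a simple programming language. For numbers $p,q \leq \infty$, define
\[
p \rhd q = \begin{cases} \infty & \mbox{if } p \geq q, \\ p & \mbox{if } p < q. \end{cases}
\]

A \emph{circuit} is a finite set $\mathcal{A}$ of variables with subsets $E_a, F_a, L_a, R_a \subseteq \mathcal{A}$ for every $a \in \mathcal{A}$. Either $L_a = R_a = \emptyset$, or $a$ \emph{has a test}, which means that $L_a$ and $R_a$ are nonempty and
\[
a \in L_a \cup R_a, \qquad R_a \cap (E_a \cup F_a \cup L_a) = \emptyset.
\]
Every circuit contains two variables $\top$ and $\alpha$ without tests, both with $E = F = \{\top\}$.

The game of a circuit is as follows. Rowena passes or chooses a triple $(b,a,j) \in \mathcal{A} \times \mathcal{A} \times \{1,2\}$, with \emph{content} $b$ and \emph{address} $(a,j)$. Without observing her, Colin chooses an action $f_a$ or $g_{a,j}$. If he chose $f_a$ and the content lies in $L_a \cup R_a$, he is told just this and says ``left'' or ``right''. Let $\hat{a}$ be the plan of choosing $f_a$ and, if asked, saying ``left''. Strategies that induce the same plan have the same date, so we work with plans. Put
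\[
C_{a,1} = \{(b,a,1) : b \in E_a\}, \qquad C_{a,2} = \{(b,a,2) : b \in F_a\}.
\]
Payoffs are:
\begin{itemize}
\item Rowena gets $1$ from passing. With content $b$, she gets $2$ if Colin plays $\hat{b}$ and $0$ otherwise. This is a function of the terminal node, because $b \in L_b \cup R_b$ whenever $b$ has a test.
\item From $g_{a,j}$, Colin gets $8$ if the address is $(a,j)$ and $2$ otherwise.
\item From $f_a$, he gets $6$ against $C_{a,1} \cup C_{a,2}$ and $0$ otherwise. He gets a bonus of $1$ if he says ``left'' and the content is in $L_a$, or says ``right'' and it is in $R_a$.
\end{itemize}

The hidden action is $f_\alpha$. Every information set meets $G_0$. By A2, each type thus has a single view and a single set $P$. We call it \emph{aware} if that view is $G$. Condition A3 is automatic.

For a type $u$ of Colin, its \emph{successors} are the types $u'$ with $u \to r \to u'$ for some type $r$ of Rowena. There is always at least one. Put $x_u(a) = (1 + d_u(\hat{a}))/2$. For $U \subseteq \mathcal{A}$, let $\bar{x}_u(U)$ be the supremum of $x_{u'}(b)$ over successors $u'$ and $b \in U$, with $\bar{x}_u(\emptyset) = 0$.

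\begin{lem}\label{circuit} In every structure, $\hat{\top}$ and all triples with content $\top$ survive all rounds for all types. If $u$ is unaware, then $x_u(\alpha) = 1/2$. In all other cases,
\begin{equation}\label{xeq}
x_u(a) = 1 + \min\left\{ \bar{x}_u(E_a), \ \bar{x}_u(F_a), \ \bar{x}_u(L_a) \rhd \bar{x}_u(R_a) \right\}.
\end{equation}
\end{lem}

\pf Suppose that Rowena faces a nonempty set of plans. If it contains $\hat{b}$, every triple with content $b$ is optimal for a full-support belief that puts probability at least $0.9$ on $\hat{b}$. Otherwise, passing is strictly better than these triples. In particular, triples with the same content are eliminated together.

Suppose next that Colin faces a nonempty set $O$ whose triples are exactly those with content in some set $U$. We claim that $\hat{a}$, if it is in his view, passes the round if and only if
\begin{quote}
($*$) \ $U$ meets $E_a$ and $F_a$, and if $U$ meets $R_a$, then it also meets $L_a$.
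\end{quote}
If $U$ misses $F_a$, then $g_{a,1}$ is strictly better than $\hat{a}$ against all of $O$. If $U$ misses $E_a$, then $g_{a,2}$ is. If $U$ meets $R_a$ but not $L_a$, then ``right'' is strictly better at the second information set. Conversely, assume ($*$). Put probability $1/2$ on an element of $O \cap C_{a,1}$ and $1/2$ on an element of $O \cap C_{a,2}$. Then $f_a$ yields at least $6$, and every other first move yields at most $5$. Contents in $R_a$ have probability zero. By ($*$), we can perturb the belief slightly to have support $O$ while $L_a$ remains at least as likely as $R_a$. The plan $\hat{a}$ is rational for this belief and, if $O$ allows the second information set, for its conditional. This proves the claim for both versions of Definition~\ref{rat}.

By induction on rounds, $\hat{\top}$ and the content $\top$ always survive, so the sets faced by the players are indeed nonempty. The date of content $b$ for a type $r$ of Rowena is therefore $1 + \sup_{r \to u'} d_{u'}(\hat{b})$. Hence $O^k$ of $u$ contains a content from a set $U'$ if and only if $k < 2\bar{x}_u(U')$. The first $k$ at which ($*$) fails is thus twice the minimum in (\ref{xeq}), and $d_u(\hat{a})$ exceeds it by one. Finally, $d_u(\hat{\alpha}) = 0$ if $u$ is unaware. \eop

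A \emph{program} has finitely many \emph{labels} and finitely many variables. Each variable $a$ has one instruction, of the form
\[
a \leftarrow F \quad [\Lambda] \qquad \mbox{or} \qquad a \leftarrow F \ \mbox{ if } L \geq R \quad [\Lambda].
\]
Here $\Lambda$ is a set of labels, and $F$ and $L$ are finite sets of variables and constants from $\Nb$. In the second form, $R$ is a nonempty set of variables, $a \in L \cup R$, and $R \cap (F \cup L) = \emptyset$.

Consider a directed graph, possibly infinite, with a set of labels at each vertex. A \emph{solution} assigns values $y_u(a) \in \Nb$ such that
\begin{equation}\label{yeq}
y_u(a) = \begin{cases} 0 & \mbox{if $u$ has no label in } \Lambda, \\ 1 + \min\{ \bar{y}_u(F), \ \bar{y}_u(L) \rhd \bar{y}_u(R) \} & \mbox{otherwise.} \end{cases}
\end{equation}
The second term of the minimum is omitted if there is no test. The number $\bar{y}_u(U)$ is the supremum of $0$, the constants in $U$, and the values of the variables in $U$ at the successors of $u$. We say that the test \emph{passes} if $\bar{y}_u(L) \geq \bar{y}_u(R)$. A finite acyclic labeled graph has exactly one solution.

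\begin{lem}\label{program} From a program, with constants written in unary, one can construct in polynomial time a game with one hidden action and an integer $\kappa \geq 1$ with the following properties.
\begin{itemize}
\item[(a)] In every structure, the successor graph of Colin's types can be labeled so that it has a solution $y$ with $d_u(\hat{a}) = 2(y_u(a) + \kappa) - 1$ for all program variables $a$.
\item[(b)] For every finite acyclic labeled graph there is a reciprocal structure in which the vertices are $G$-types of Colin and their values in (a) are the solution of that graph. For each vertex, some $G$-type of Rowena conceives only of it.
\end{itemize}
\end{lem}

\pf Number the labels $1,\dots,\ell$, and let $\kappa = 2\ell + 2$. We build a circuit. Variables have no test unless one is specified.

\emph{Constants.} Let $\underline{1}$ have $E = F = \emptyset$, and let $\underline{m+1}$ have $E = F = \{\underline{m}\}$, for as many $m$ as needed. Then $x_u(\underline{m}) = m$ at every type. Put $\underline{\infty} = \top$.

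\emph{Labels.} Let $\alpha_1 = \alpha$, and let $\alpha_{m+1}$ have $E = F = \{\alpha_m\}$ for $m < 2\ell$. Then $x_u(\alpha_m) \in \{m - \frac12, \infty\}$. For $j \leq \ell$, let $\lambda_j$ have $E = F = \{\alpha_{2j-1}\}$, $L = \{\underline{2\ell}\}$, and $R = \{\lambda_j\}$. By (\ref{xeq}),
\[
x_u(\lambda_j) \in \{ 2j - \tfrac12, \ \kappa - 1, \ \infty \}.
\]
Give $u$ the label $j$ if $\bar{x}_u(\{\lambda_j\}) = \infty$.

\emph{Instructions.} For a program variable $a$, let $E_a = \{\lambda_j : j \in \Lambda\} \cup \{\underline{\kappa - 1}\}$. Obtain $F_a$ from $F$ by replacing each constant $m$ with $\underline{\kappa + m}$ and adding $\underline{\kappa}$. If there is a test, obtain $L_a$ from $L$ in the same way and let $R_a = R$.\medskip

(a) The number $\bar{x}_u(E_a)$ is $\infty$ if $u$ has a label in $\Lambda$, and $\kappa - 1$ otherwise. The other two terms in (\ref{xeq}) are at least $\kappa$. Hence $y = x - \kappa$ is nonnegative on program variables and satisfies (\ref{yeq}). Its finite values are multiples of $1/2$. They are integers, because by (\ref{yeq}) a least non-integer value would exceed another non-integer value by one.\medskip

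(b) Start with two $G_0$-types, one for each player, who conceive only of each other. Let $v_0$ be an unaware $G$-type of Colin who conceives only of this Rowena. Add a chain $v_1,\dots,v_\kappa$, where $v_m$ has the single successor $v_{m-1}$. Give each vertex of the graph its successors in the graph, the successor $v_\kappa$, and the successor $v_{2j}$ for each of its labels $j$. Make all vertices and $v_1,\dots,v_\kappa$ aware types of Colin. Each of them conceives of one new aware Rowena, who conceives of his successors. Finally, add for each vertex an aware Rowena who conceives only of it. The only cycle is the initial pair, so the structure is reciprocal.

Let unaware types of Colin have height $0$, and let the height of an aware type be one more than the largest height of a successor. By induction on $m$, we have $x_u(\alpha_m) = \infty$ if and only if $u$ has height at least $m$. Now consider $x_u(\lambda_j)$. At heights below $2j$ it is $2j - \frac12$, which is less than $2\ell$. At height $2j$ the test therefore passes, and the value is $\infty$. At greater heights some successor has, inductively, a value above $2\ell$, so the value is $\kappa - 1$. Thus $u$ has label $j$ if and only if it has a successor of height exactly $2j$.

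All vertices of the graph have height above $\kappa$. So they receive exactly their intended labels. The added successors $v_{2j}$ and $v_\kappa$ have no labels, because their own successors have odd height. All program variables vanish at them, and they do not affect (\ref{yeq}). \eop

For a program variable $a$, let $z_a$ be the outcome reached by $(a,a,1)$ and $\hat{a}$. No other plan of Colin reaches it. We will use two consequences of Lemma~\ref{program}. First, if $z_a \in Z(t)$, then $y(a) = \infty$ at Colin's type. Second, if Rowena conceives only of Colin's actual type $u$, then $z_a$ survives as long as $\hat{a}$ does. This is at least $y_u(a)$ rounds.

\subsection*{Three Programs}

The first program produces a number that can be huge but is never infinite.

\begin{lem}\label{budget} For every $n \geq 1$ there is a program of size polynomial in $n$ with a variable $b$ and a finite number $N_n \geq \Ack(n)$ such that $y_u(b) \leq N_n$ in every solution, with equality at some vertex of a finite acyclic graph.
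\end{lem}

\pf Use the labels $\beta_0,\dots,\beta_n,\beta$ and the instructions
\begin{align*}
p_j &\leftarrow \{p_j\} && [\beta_j], \quad 0 \leq j \leq n, \\
o_0 &\leftarrow \{o_0, 1\} && [\beta_0], \\
o_j &\leftarrow \{o_{j-1}\} \ \mbox{ if } \{o_j, 1\} \geq \{p_{j-1}\} && [\beta_j], \quad 1 \leq j \leq n, \\
b &\leftarrow \{o_n\} \ \mbox{ if } \{n\} \geq \{p_n, b\} && [\beta].
\end{align*}
Think of $p_j$ as the input and $o_j$ as the output of a function $B_j$, defined by $B_0(m) = m+1$ and, for $j \geq 1$,
\[
B_j(0) = 1, \qquad B_j(m+1) = 1 + B_{j-1}(B_j(m)).
\]
Put $B_j(\infty) = \infty$. These functions are positive and strictly increasing on the integers. Since $B_1(m) = 2m+1$, induction gives $B_j \geq \Ack_j$ for $j \geq 1$. Let $N_n = 1 + B_n(n)$.

We claim that $y_u(o_j) \leq B_j(y_u(p_j))$ at every vertex of every solution. Use induction on $j$ and, within it, on $y_u(p_j)$, which we may assume to be finite. If $u$ lacks the label $\beta_j$, the claim is trivial. Otherwise $y_u(p_j) = m+1$ with $m = \bar{y}_u(\{p_j\})$. The inner hypothesis gives $\bar{y}_u(\{o_j,1\}) \leq B_j(m)$. If $j=0$ or the test fails, then $y_u(o_j) \leq 1 + B_j(m) \leq B_j(m+1)$. If the test passes, every successor has $p_{j-1} \leq B_j(m)$. The outer hypothesis then gives $y_u(o_j) \leq 1 + B_{j-1}(B_j(m)) = B_j(m+1)$. This proves the claim. It follows that $y_u(b) \leq N_n$ if the test of $b$ passes. If it fails, then $y_u(b) \leq 1+n \leq N_n$.

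For equality, define a rooted tree $Q(j,m)$ for $m \geq 1$. Its root has the single label $\beta_j$. The successors of the root are the root of $Q(j,m-1)$, if $m \geq 2$, and the root of $Q(j-1,B_j(m-1))$, if $j \geq 1$. By the same double induction, the tree is finite, and its root has $p_j = m$, $o_j = B_j(m)$, and all other variables zero. A vertex labeled $\beta$ whose only successor is the root of $Q(n,n)$ has $b = N_n$. \eop

In reciprocal structures, we can do without a uniform bound.

\begin{lem}\label{unbounded} Consider the program
\[
b_j \leftarrow \{b_{1-j}\} \ \mbox{ if } \{0\} \geq \{b_j\} \quad [\beta_j], \qquad j = 0,1.
\]
Its values on finite acyclic graphs are unbounded. In the solution given by a reciprocal structure, all its values are finite.
\end{lem}

\pf On a path with $m$ vertices and alternating labels, all tests pass, and the first vertex has value $m$. Now take a reciprocal structure and suppose that $y_u(b_j) = \infty$. Since the structure is finite, some successor has $b_{1-j} = \infty$. Repeating this step, we reach a type on a cycle with an infinite value. Call it $u$ again, with $y_u(b_j) = \infty$. The arrow $u \to r$ on this cycle has its reverse, so $u$ is its own successor. Then the test of $b_j$ fails at $u$, and $y_u(b_j) \leq 1$, a contradiction. \eop

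The third program verifies the run of a two-counter machine (Minsky, 1967). Such a machine has finitely many states and starts with both counters at zero. Halting states have no transitions. Every other state has either one transition that increments a counter, or two transitions for the same counter: one is taken if the counter is zero, and the other decrements it if it is positive. Halting is undecidable, and these machines simulate Turing machines with primitive recursive overhead. By recording the parity of time in the state, we may assume that no transition leads from a state to itself. Add a fictitious transition $\tau_0$ into the initial state. After deleting inaccessible states, every state is entered by some transition.

\begin{lem}\label{machine} From a two-counter machine one can construct in polynomial time a program with a set $K$ of variables and a variable $\eta \notin K$ that takes only the values $0$ and $\infty$. Writing $|u| = \max_{a \in K} y_u(a)$, we have:
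\begin{itemize}
\item[(a)] If some vertex of some solution has $y_u(\eta) = \infty$ and $|u| < \infty$, then the machine halts.
\item[(b)] If the machine halts after $N$ steps, then some vertex of a finite acyclic graph has $y_u(\eta) = \infty$ and $|u| \leq 2N+2$.
\end{itemize}
\end{lem}

\pf If the counters are $c_1,c_2$ after $s$ steps, define the \emph{code}
\[
\gamma_s = (s+2, \ s+2+c_1, \ s+2+c_2),
\]
with coordinates $0,1,2$. Codes are weakly increasing in $s$, coordinate by coordinate. So the supremum of finitely many codes is the latest of them.

The labels are the transitions, including $\tau_0$, and one further label $\omega$.

\emph{Rulers.} For $l = 0,1,2$, let $w_l \leftarrow \{w_l, l\}$ $[\omega]$. Let $m$ be the supremum of the numbers of vertices on walks that start at $u$ and carry $\omega$ throughout. If $m=0$, the three values at $u$ are zero. Otherwise they are $(m,m+1,m+2)$. For finite $m$, this follows by induction. For infinite $m$, note that each value is at least the length of every such walk. Taking suprema preserves this form. So the numbers $W_l = \bar{y}_u(\{w_l\})$ are either all zero or satisfy $W_l = W_0 + l$.

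\emph{Registers.} Each transition $\tau$ has variables $r_{\tau,0}, r_{\tau,1}, r_{\tau,2}$. Let $J_{q,k}$ be the set of all $r_{\tau,k}$ such that $\tau$ enters state $q$. Put $r_{\tau_0,k} \leftarrow \{1\}$ $[\tau_0]$. If $\tau$ leaves $q$ and concerns counter $j$, put
\[
r_{\tau,k} \leftarrow J_{q,k} \quad [\tau] \quad \mbox{for } k \neq j, \qquad\qquad r_{\tau,j} \leftarrow \{w_l\} \quad [\tau],
\]
where $l = 0$ for a decrement, $l=1$ for a zero transition, and $l=2$ for an increment.

\emph{Alarms.} Such a transition $\tau$ makes the assertions $\{w_0\} < J_{q,j}$ and $J_{q,j} < \{w_2\}$. A zero transition also asserts $\{w_0\} < J_{q,0}$, and a decrement also asserts $J_{q,0} < \{w_1\}$. For each assertion $L < R$ of $\tau$, introduce a new variable
\[
a \leftarrow \{\infty\} \ \mbox{ if } L \cup \{a\} \geq R \quad [\tau].
\]
If $u$ has label $\tau$ and this variable is finite at $u$, then $\bar{y}_u(L) < \bar{y}_u(R)$.

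Let $K$ consist of the registers, the alarms, and a variable $e$ with instruction $e \leftarrow K$ [all transitions]. Finally, let $\eta \leftarrow \{\infty\}$ [all transitions entering a halting state].\medskip

(a) We prove the following by induction on $|u| < \infty$. If $u$ has the label $\tau$, then the registers of $\tau$ at $u$ equal a code $\gamma_s$, where $s$ is a time at which the run is in the state entered by $\tau$. This implies (a).

For $\tau_0$, the registers are $(2,2,2) = \gamma_0$. Let $\tau$ leave $q$ and concern counter $j$. By the instruction for $e$, all successors $u'$ satisfy $|u'| < |u|$. At each successor, the registers of each transition entering $q$ are therefore all zero or equal to a code of a time with state $q$. Only finitely many codes occur, as they are bounded by $|u|$. Hence $(\bar{y}_u(J_{q,k}))_k$ is zero or is such a code $\gamma_s$.

All assertions of $\tau$ hold at $u$. The first excludes zero, and the first two give
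\[
W_0 < s+2+c_j < W_2.
\]
Thus $W_l = s+1+c_j+l$ for each $l$. The additional assertion of a zero transition now says that $c_j = 0$, and that of a decrement says that $c_j > 0$. So $\tau$ is the transition that the machine takes at time $s$. Its register $j$ equals $1 + W_l = s+3+(c_j+l-1)$. Its other registers exceed the corresponding coordinates of $\gamma_s$ by one. Together they form $\gamma_{s+1}$.\medskip

(b) Let $u_0$ have the label $\tau_0$ and no successors. Let $u_{s+1}$ be labeled by the transition taken at time $s$, say on counter $j$. Its successors are $u_s$ and the first vertex of a path of $s+1+c_j$ vertices labeled $\omega$. By the calculation above, $u_s$ carries the code $\gamma_s$, and all assertions hold. Consecutive transitions differ, so the alarms of $u_{s+1}$'s transition vanish at its successors. The alarm for $L<R$ thus has value $1 + \bar{y}_{u_{s+1}}(L) \leq 1 + |u_s|$. Also $e = 1 + |u_s|$, and each register is at most $2 + |u_s|$. Since $|u_0| = 2$, we get $|u_N| \leq 2N+2$. \eop

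\subsection*{Proof of Theorem~\ref{T2}}

(i) Apply Lemma~\ref{program} to the program of Lemma~\ref{budget}. The outcome $z_b$ survives $N_n \geq \Ack(n)$ rounds in some structure. It is not in $Z^*$, because $b$ is finite in every solution.\medskip

(ii) Given a two-counter machine and a number $n$, combine the programs of Lemmata~\ref{budget} and~\ref{machine}, keeping their variables and labels disjoint. With a new label $\zeta$, add
\begin{equation}\label{final}
\phi \leftarrow \{\eta\} \ \mbox{ if } \{b\} \geq K \cup \{\phi\} \quad [\zeta].
\end{equation}
Consider the outcome $z_\phi$ of the resulting game.

Suppose that $z_\phi$ is an outcome of some structure. Then $y_u(\phi) = \infty$ for some $u$. Since $\bar{y}_u(\{b\}) \leq N_n$, the test must pass, and all successors $u'$ have $|u'| < \infty$. One of them has $\eta = \infty$. By Lemma~\ref{machine}(a), the machine halts.

Conversely, suppose that it halts after $N$ steps and that $2N+2 \leq \Ack(n)$. Take a vertex labeled $\zeta$ whose two successors are the vertices provided by Lemmata~\ref{budget} and~\ref{machine}(b). It has $\phi = \infty$. By Lemma~\ref{program}(b), $z_\phi$ is an outcome of a reciprocal structure.

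Now assume that a primitive recursive algorithm decides the problem for some class containing the reciprocal structures. By the recursion theorem, there is a Turing machine $\mathcal{M}$ that acts as follows on input $n$. It writes down a two-counter machine $M_n$ that simulates $\mathcal{M}$ on input $n$. It constructs the game for $M_n$ and $n$, and applies the algorithm to $z_\phi$. It halts if the answer is ``no'' and loops otherwise. Whenever $M_n$ halts, its number of steps $N$ is bounded by a fixed primitive recursive function of $n$. For large $n$, this gives $2N+2 \leq \Ack(n)$. For such $n$, the answer is ``yes'' if and only if $M_n$ halts, and $M_n$ halts if and only if the answer is ``no''. This is a contradiction. \hfill $\Box$

\subsection*{Proof of Theorem~\ref{T3}}

(i) To the program of Lemma~\ref{machine}, add $\eta' \leftarrow \{\eta\}$ $[\zeta]$ and $e' \leftarrow K$ $[\zeta]$. By Lemmata~\ref{program} and~\ref{machine}, the machine halts if and only if some $G$-type of Colin has $\eta' = \infty$ and $e' < \infty$. These variables have no tests, and Rowena always has a surviving action by Lemma~\ref{circuit}. So the machine halts if and only if some set $Z(t)$ contains an outcome following $f_{\eta'}$ and none following $f_{e'}$. An algorithm for (i), applied to the finitely many subsets of $Z$ with this property, would decide halting.\medskip

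(ii) Combine the programs of Lemmata~\ref{unbounded} and~\ref{machine}, and add (\ref{final}) with $\{b_0,b_1\}$ in place of $\{b\}$. In a reciprocal structure, $\bar{y}_u(\{b_0,b_1\})$ is a maximum of finitely many finite values. As in the proof of Theorem~\ref{T2}(ii), the outcome $z_\phi$ can then arise only if the machine halts. If the machine halts after $N$ steps, use a path from Lemma~\ref{unbounded} with value at least $2N+2$ in place of the graph from Lemma~\ref{budget}. This gives a reciprocal structure with outcome $z_\phi$. An algorithm for (ii) would therefore decide halting. \hfill $\Box$

\begin{thebibliography}{99}

\bibitem{B97} Battigalli, P. (1997). On rationalizability in extensive games, \emph{Journal of Economic Theory} 74, 40--61.

\bibitem{BC26} Battigalli, P. and E. Catonini (2026). Monotonicity and robust implementation under forward-induction reasoning, \emph{Econometrica} 94, 505--536.

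\bibitem{BRV} Blackburn, P., M. de Rijke, and Y. Venema (2001). \emph{Modal Logic}, Cambridge University Press.

\bibitem{D13} Dickson, L.E. (1913). Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors, \emph{American Journal of Mathematics} 35, 413--422.

\bibitem{GV26} Gossner, O. and R. Veiel (2026). Strategic type spaces, arXiv:2606.08297.

\bibitem{HMS13} Heifetz, A., M. Meier, and B.C. Schipper (2013). Dynamic unawareness and rationalizable behavior, \emph{Games and Economic Behavior} 81, 50--68.

\bibitem{HMS21} Heifetz, A., M. Meier, and B.C. Schipper (2021). Prudent rationalizability in generalized extensive-form games with unawareness, \emph{B.E. Journal of Theoretical Economics} 21, 525--556.

\bibitem{KR17} Kuusisto, A. and F. Reiter (2017). Emptiness problems for distributed automata, arXiv:1705.02609.

\bibitem{MM81} Mayr, E.W. and A.R. Meyer (1981). The complexity of the finite containment problem for Petri nets, \emph{Journal of the ACM} 28, 561--576.

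\bibitem{M67} Minsky, M. (1967). \emph{Computation: Finite and Infinite Machines}, Prentice-Hall.

\bibitem{P84} Pearce, D.G. (1984). Rationalizable strategic behavior and the problem of perfection, \emph{Econometrica} 52, 1029--1050.

\bibitem{P22} Perea, A. (2022). Common belief in rationality in games with unawareness, \emph{Mathematical Social Sciences} 119, 11--30.

\bibitem{PZ21} Piermont, E. and P. Zuazo-Garin (2021). Heterogeneously perceived incentives in dynamic environments: Rationalization, robustness and unique selections, arXiv:2105.06772.

\bibitem{S26} Schipper, B.C. (2026). Conditional dominance in games with unawareness, arXiv:2304.13901, version of April 2026. Earlier versions with M. Meier.

\bibitem{S10} Schnoebelen, Ph. (2010). Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets, in: \emph{Mathematical Foundations of Computer Science 2010}, Lecture Notes in Computer Science 6281, 616--628.

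\bibitem{SW98} Shimoji, M. and J. Watson (1998). Conditional dominance, rationalizability, and game forms, \emph{Journal of Economic Theory} 83, 161--195.

\end{thebibliography}

\end{document}
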